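# The Conjugate Gradient Path in Finite Precision: How Far Monotonicity Fails for Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated conjugate gradient method for trust regions rests on Steihaug's theorem that the iterates increase in norm. Its proof uses global orthogonality, which rounding destroys. We determine what remains of the theorem for a positive semidefinite matrix. Let $\varepsilon$ bound the local relative errors and put $L=\log(1/\varepsilon)$. Assume that the number of steps, the scaled norms of the iterates and the reciprocals of the relative residuals are at most a small power of $1/\varepsilon$. Then the norm can drop only by a relative amount $O(L^{-2}\log L)$, and the usual scalar recurrence for the norm has relative error $O(L^{-1})$. For consecutive iterates and arbitrary errors within the model, the worst drop is asymptotically $0.2196\ldots\,L^{-2}\log L$, as $\varepsilon$ and the power tend to zero. For all large $N$, both orders are attained in $N$-bit arithmetic with rounding to nearest, by matrices whose size and condition number are polynomial in $N$.

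**Key words.** trust regions, conjugate gradients, rounding errors, loss of orthogonality

## 1. Introduction

A trust region method computes its step by approximately minimizing

$$\varphi(p)=(g,p)+\tfrac12(p,Bp)\quad\text{subject to}\quad\|p\|\le\Delta. \tag{1.1}$$

For large problems the standard method is that of Steihaug [14] and Toint [16]: the conjugate gradient (CG) iterates $p_0=0,p_1,\dots$ are followed until they leave the region. The justification is Theorem 2.1 of [14]. While the curvature is positive,

$$\|p_0\|<\|p_1\|<\|p_2\|<\cdots, \tag{1.2}$$

so the path never returns. Codes often do not form these norms, but update them by a scalar recurrence [3, §7.5.1]. A recurrence of this kind also serves in estimates of the backward error [9].

Both (1.2) and the recurrence are derived from the orthogonality of *all* the residuals, and in floating point arithmetic that orthogonality is lost. It is therefore natural to ask how far the computed path can turn back.

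Earlier work follows two lines. The first assumes exact arithmetic. It includes Yuan's bound on the decrease in $\varphi$ [17] and the analogues of (1.2) for MINRES [5], [8].

The second studies rounding. Paige [10] explained the loss of orthogonality. Greenbaum [6] and Paige [11] showed that the computed *coefficients* are exact for a larger matrix, which does not identify the norm of a computed iterate. Strakoš and Tichý [15] showed that the formula for the decrease in the energy norm of the error survives rounding, since it needs only orthogonality between neighboring vectors. No such reduction is available for (1.2). More recently, Sinha [13] constructed exact rounding examples for other questions about CG, and Bourhis et al. [2] proposed trust region solvers that are less sensitive to loss of orthogonality. We know of no published rounding error analysis of (1.2).

We show that for positive semidefinite $B$, and under the size restrictions A.3 below, (1.2) does survive, but only with logarithmic accuracy. With $N$ bits the worst relative defect has order $N^{-2}\log N$ rather than $2^{-N}$. The reason is that a rounding error must be greatly amplified before it can shorten the iterate, and the steps that amplify it also lengthen the iterate. Steihaug's theorem allows indefinite $B$; we make no claim for that case.

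The error model is given in §2 and the upper bounds are proved in §3. In §4 we find the best constant for consecutive iterates. The last section shows that rounding to nearest attains both orders.

## 2. The computed algorithm

The termination tests do not alter the iterates, so we omit them. With $\rho_j=\|r_j\|$, the algorithm is as follows.

*Step 1:* Set $p_0=0$, $d_0=r_0=-g\ne0$ and $j=0$.

*Step 2:* Compute $\alpha_j=\rho_j^2/(d_j,Bd_j)$, $\;p_{j+1}=p_j+\alpha_jd_j$ and $r_{j+1}=r_j-\alpha_jBd_j$.

*Step 3:* Compute $\beta_j=\rho_{j+1}^2/\rho_j^2$ and $d_{j+1}=r_{j+1}+\beta_jd_j$. Increase $j$ and return to Step 2.

From now on $p_j,r_j,d_j,\alpha_j$ are the computed quantities in a run of $k$ steps, while $\rho_j$ and $\beta_j$ are the exact norms and ratios of the computed residuals. We make three assumptions.

**A.1.** $B\neq0$ is a symmetric positive semidefinite $n\times n$ matrix.

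**A.2.** For $0\le j<k$ we have $\alpha_j>0$ and, with $\beta_{-1}d_{-1}=0$,

$$
\begin{aligned}
\|p_{j+1}-p_j-\alpha_jd_j\|&\le\varepsilon(\|p_j\|+\alpha_j\|d_j\|),\\
\|r_{j+1}-r_j+\alpha_jBd_j\|&\le\varepsilon(\rho_j+\alpha_j\|B\|\|d_j\|),\\
\|d_j-r_j-\beta_{j-1}d_{j-1}\|&\le\varepsilon(\rho_j+\beta_{j-1}\|d_{j-1}\|),\\
|\alpha_j(d_j,Bd_j)-\rho_j^2|&\le\varepsilon(\rho_j^2+\alpha_j\|B\|\|d_j\|^2).
\end{aligned}
$$

**A.3.** For $\sigma=\varepsilon^{-\mu}$ we have $k\le\sigma$, $\;\|B\|\|p_j\|\le\sigma\|g\|$ for $j\le k$, and $\rho_j\ge\|g\|/\sigma$ for $j<k$.

Floating point arithmetic with unit roundoff $u$, and without underflow or overflow, satisfies the inequalities in A.2 with $\varepsilon=O(n^{3/2}u)$. Assumption A.3 limits the iteration count, the size of the region and the residual tolerance. It does not involve the condition number. A run with preconditioner $C$ is covered, in the norm $(p,Cp)^{1/2}$, if the assumptions hold in the variables $C^{1/2}p$, $C^{1/2}d$, $C^{-1/2}r$.

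The recurrence for the norm starts from $\nu_0=\omega_0=0$, $\chi_0=\rho_0^2$ and reads

$$\nu_{j+1}^2=\nu_j^2+2\alpha_j\omega_j+\alpha_j^2\chi_j,\quad \omega_{j+1}=\beta_j(\omega_j+\alpha_j\chi_j),\quad \chi_{j+1}=\rho_{j+1}^2+\beta_j^2\chi_j. \tag{2.1}$$

No term is negative, so rounding in (2.1) itself adds only a relative error $O(knu)$. In exact arithmetic $\nu_j=\|p_j\|$.

In the proofs of the upper bounds we scale so that $\|B\|=\|g\|=1$. We write $O^*(x)$ for a quantity of norm at most $\sigma^cx$, where $c$ is an absolute constant, and $\approx$ for equality up to $O^*(\varepsilon)$. A sum of $k$ such errors is again $O^*(\varepsilon)$. We take $\mu$ and then $\varepsilon$ so small that the finitely many factors $O^*(1)$ below are at most $\varepsilon^{-1/10}$. Put

$$m_j=\rho_j^{-2},\qquad \ell_j=\alpha_j\rho_j^2,\qquad \tau_j=\sum_{i<j}\ell_i,\qquad D_j=\sum_{i\le j}m_ir_i.$$

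These numbers describe a Stieltjes string [7] with masses $m_j$ at the points $\tau_j$.

**Lemma 2.1.** *For $j<k$, the numbers $m_j^{\pm1}$, $\ell_j^{\pm1}$ and $\rho_{j+1}$ are $O^*(1)$, and*

$$p_{j+1}\approx\sum_{i\le j}(\tau_{j+1}-\tau_i)m_ir_i,\qquad r_{j+1}\approx r_j-\ell_jBD_j,\qquad (r_j,r_{j+1})\approx0. \tag{2.2}$$

*Proof.* The first inequality of A.2 gives $\alpha_j\|d_j\|\le3\sigma$. The second then gives $\rho_{j+1}=O^*(1)$, and the third gives $\|d_j\|=O^*(1)$ and $m_jd_j\approx D_j$. By the fourth, $\alpha_j\|d_j\|^2\ge\rho_j^2/2$. Hence $1/\|d_j\|$ and $\alpha_j^{\pm1}$ are $O^*(1)$. The first two relations in (2.2) follow, and so does $\ell_j(D_j,BD_j)\approx1$.

Consequently $(r_{j+1},D_j)\approx(r_j,D_j)-1=(r_j,D_{j-1})$. By summation, $(r_{j+1},D_j)\approx0$ and $(r_j,D_j)\approx1$. For $j\ge1$ this gives

$$
\begin{aligned}
m_j(r_{j+1},r_j)&\approx-(r_{j+1},D_{j-1})\approx\ell_j(BD_j,D_{j-1}),\\
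m_j(r_j,r_{j-1})&\approx(D_j,r_{j-1}-r_j)\approx\ell_{j-1}(D_j,BD_{j-1}).
\end{aligned}
$$

Thus $(r_{j+1},r_j)/\ell_j$ changes by $O^*(\varepsilon)$ in each step. It is $O^*(\varepsilon)$ for $j=0$. Q.E.D.

Define a positive definite tridiagonal matrix $T$ of order $k$ by

$$(x,Tx)=\sum_{j<k}\frac{(\rho_jx_j-\rho_{j+1}x_{j+1})^2}{\ell_j},\qquad x_k=0. \tag{2.3}$$

Both $\|T\|$ and $\|T^{-1}\|$ are $O^*(1)$, the latter because $(\rho_jx_j)^2\le\tau_k(x,Tx)$.

Let $V$ have columns $r_j/\rho_j$, $j<k$, and write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. Let $e$ be the last coordinate vector, $w=\rho_{k-1}r_k/\ell_{k-1}$ and $z=V^Tw$. Then

$$BV\approx VT-we^T,\qquad UT-TU\approx ze^T. \tag{2.4}$$

The first relation follows by differencing the second relation of (2.2). For the other, which is Paige's [10], put $M=UT-TU$. The symmetry of $V^TBV$ gives $M-M^T\approx ze^T-ez^T$. Now $M$ is upper triangular, and by (2.2) its diagonal and $(z,e)$ are $O^*(\varepsilon)$.

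The next lemma is Paige's augmentation [11] in our notation. Put $A=\operatorname{diag}(T,B)$ and identify $x\in\mathbb R^n$ with $(0,x)$.

**Lemma 2.2.** *There are mutually orthogonal vectors $\hat r_0=r_0,\hat r_1,\dots,\hat r_k$, with $\|\hat r_j\|=\rho_j$ for $j<k$ and $\|\hat r_k\|=O^*(1)$, such that*

$$\hat r_{j+1}\approx\hat r_j-\ell_jA\hat D_j,\qquad \hat D_j=\sum_{i\le j}m_i\hat r_i.$$

*Proof.* Put $K=(I+U)^{-1}$ and

$$Q=\begin{pmatrix}I-K\\VK\end{pmatrix},\qquad \hat w=\begin{pmatrix}Kz\\w-VKz\end{pmatrix}.$$

Since $K^TV^TVK=K+K^T-K^TK$, we have $Q^TQ=I$ and $Q^T\hat w=0$. In particular $\|K\|\le2$. Also $e^TK=e^T$, so $TK-KT=KMK\approx Kze^T$. With (2.4) this gives $AQ\approx QT-\hat we^T$. Take $\hat r_j=\rho_jQe_j$ for $j<k$ and $\hat r_k=\ell_{k-1}\hat w/\rho_{k-1}$, and sum the columns of this relation with weights $1/\rho_j$. Q.E.D.

Let $\hat p_j=\sum_{i<j}(\tau_j-\tau_i)m_i\hat r_i$. By orthogonality, $\|\hat p_j\|$, $\rho_j^2(\hat p_j,\hat D_j)$ and $\rho_j^4\|\hat D_j\|^2$ satisfy (2.1). Hence

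$$\nu_j^2=\|\hat p_j\|^2=\sum_{i<j}m_i(\tau_j-\tau_i)^2. \tag{2.5}$$

In particular $\nu_j$ increases, and $\nu_1=\alpha_0\ge\frac12$.

## 3. Monotonicity results

We state the main estimate first and then prove three lemmas.

**Theorem 3.1.** *There are absolute positive constants $\mu,\varepsilon_0,c$ such that, if A.1–A.3 hold with $\varepsilon\le\varepsilon_0$ and $L=\log(1/\varepsilon)$, then*

$$\|p_i\|\le\Big(1+c\,\frac{\log L}{L^2}\Big)\|p_j\|,\qquad 0\le i<j\le k, \tag{3.1}$$

$$\big|\,\|p_j\|-\nu_j\big|\le\frac cL\,\nu_j,\qquad 0\le j\le k. \tag{3.2}$$

For $\Lambda\ge0$ let $y=y_\Lambda$ be the piecewise linear function determined by

$$y(\tau)=1+\Lambda\sum_{\tau_i<\tau}(\tau-\tau_i)m_iy(\tau_i),\qquad 0\le\tau\le\tau_k.$$

It is convex and nondecreasing in $\tau$, and it increases with $\Lambda$. Put $\psi=y'/y$. This function satisfies $\psi'=-\psi^2$ between the nodes and jumps by $\Lambda m_i$ at $\tau_i$, starting from $\psi(0-)=0$. Write $\psi_j=\psi(\tau_j+)$ and $h_j=1/\psi(\tau_j-)$, so that $h_{j+1}=1/\psi_j+\ell_j$. Since $\psi\le\Lambda\sum m_i$, the condition $y(\tau_k)\ge2$ implies $1/\Lambda=O^*(1)$.

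Let $P=P_\Lambda$ be the spectral projector of $A$ for $[0,\Lambda]$. By Lemmas 2.1 and 2.2,

$$r_j-\hat r_j\approx-A\sum_{i<j}(\tau_j-\tau_i)m_i(r_i-\hat r_i).$$

Comparison with the equation for $y$ gives, by induction,

$$\|P(r_j-\hat r_j)\|\le O^*(\varepsilon)\,y(\tau_j),\qquad \|P(p_{j+1}-\hat p_{j+1})\|\le O^*(\varepsilon)\,y(\tau_j). \tag{3.3}$$

Above the frequency $\Lambda$ the two sequences may be quite different. The next lemma bounds each of them there.

**Lemma 3.2.** *Suppose $y(\tau_k)\ge2$. Put $R=(A+\Lambda I)^{-1}$, $a_j=(r_j,Rr_j)$ and $c_j=\Lambda(D_j,RAD_j)$. Then, for $j<k$,*

$$|a_{j+1}-a_j|\le3\ell_j,\qquad a_{j+1}\le2h_{j+1},\qquad c_j\le4/h_{j+1}.$$

*The same holds with $\hat r_j,\hat D_j$ in place of $r_j,D_j$.*

*Proof.* Put $q_j=y(\tau_j)^{-1}\sum_{i\le j}m_iy(\tau_i)r_i$. We claim that

$$(r_{j+1},q_j)\approx0\quad\text{uniformly in }\Lambda\ge0. \tag{3.4}$$

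For the vectors $\hat r_j$ this is exact. For the computed vectors, apply (2.4) to the first $j+1$ steps and let $x=(T+\Lambda I)^{-1}e$. The matrix $(T+\Lambda I)^{-1}(UT-TU)$ has trace zero, so

$$(w,Vx)=(z,x)=O^*(\varepsilon)\|(T+\Lambda I)^{-1}\|.$$

The numbers $\rho_ix_i$ are proportional to $y(\tau_i)$. Hence $Vx=\rho_jx_jq_j$, where $x_j\ge1/\|T+\Lambda I\|$. The condition number of $T+\Lambda I$ is $O^*(1)$, and (3.4) follows.

Now $q_j=m_jr_j+q_{j-1}/(1+\ell_{j-1}\psi_{j-1})$. Thus $(r_j,q_j)\approx1$, and $(AD_j,q_j)\approx1/\ell_j$ by (2.2). The case $\Lambda=0$ gives $(AD_j,D_j)\approx1/\ell_j$. The same recursion, with $r_{j-1}\approx r_j+\ell_{j-1}AD_{j-1}$ and $1/h_j\le1/\ell_{j-1}$, gives by induction

$$(A+\Lambda I)q_j\approx AD_j+\psi_jr_j.$$

Apply $R$, whose norm is $O^*(1)$, and take inner products with $r_j$ and $AD_j$. With $b_j=(r_j,RAD_j)$ we obtain

$$b_j+\psi_ja_j\approx1,\qquad (AD_j,RAD_j)+\psi_jb_j\approx1/\ell_j.$$

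But $(AD_j,RAD_j)+c_j=(D_j,AD_j)\approx1/\ell_j$. Since $1/\psi_j=O^*(1)$, it follows that

$$b_j\approx c_j/\psi_j,\qquad \psi_ja_j+c_j/\psi_j\approx1.$$

By A.1, the numbers $a_j$, $c_j$ and $(AD_j,RAD_j)$ are nonnegative. Therefore $a_j\le2/\psi_j$ and $c_j\le\min(2\psi_j,2/\ell_j)\le4/h_{j+1}$. Moreover $0\le b_j\le1$ up to $O^*(\varepsilon)$. Finally,

$$a_{j+1}-a_j\approx-2\ell_jb_j+\ell_j^2(AD_j,RAD_j),$$

so this difference lies in $[-3\ell_j,2\ell_j]$. Q.E.D.

**Lemma 3.3.** *Let $i<j$ and $H=\tau_j-\tau_i$. Then $(v,Av)\le26H$ for $v=p_j-p_i$ and for $v=\hat p_j-\hat p_i$.*

*Proof.* Choose $\Lambda$ so that $y(\tau_j)=2y(\tau_i)$, and write $(v,Av)=\Lambda(v,RAv)+(Av,RAv)$. On $(\tau_l,\tau_{l+1})$ we have $c_l\le4\psi$. Up to $O^*(\varepsilon)$, the first term is thus at most

$$\Big(\sum_{i\le l<j}\ell_l\sqrt{c_l}\Big)^2\le4H\int_{\tau_i}^{\tau_j}\psi=4H\log2.$$

The convexity of $y$ gives $h_j\le2H$, so $a_j\le4H$ and $a_i\le7H$. Since $Av\approx r_i-r_j$, the second term is at most $22H+O^*(\varepsilon)$. Q.E.D.

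Put $\Gamma_{ij}=\nu_j^2-\nu_i^2$. The growth of $y$ forces growth of $\nu$, in the following sense:

$$\int_0^{\tau_j}W\psi^2\,d\tau\le\Lambda\Gamma_{ij},\qquad W(\tau)=(\tau_j-\tau)^2-(\tau_i-\tau)_+^2. \tag{3.5}$$

Indeed, by (2.5) and the equation for $\psi$, the right side minus the left side is $\int W\,d\psi=-\int W'\psi\ge0$.

**Lemma 3.4.** *Let $i<j$, and suppose that $y(\tau_i)\le\varepsilon^{-1/4}$ and $y(\tau_j)\ge\varepsilon^{-1/2}$ for some $\Lambda$. Then*

$$\|p_j-\hat p_j\|=O(\Gamma_{ij}^{1/2}/L)+O^*(\varepsilon^{1/2}).$$

*Proof.* Decrease $\Lambda$ until $y(\tau_j)=\varepsilon^{-1/2}$. By (3.3), $P(p_j-\hat p_j)=O^*(\varepsilon^{1/2})$. Further, $A(p_j-\hat p_j)\approx\hat r_j-r_j$, and $\lambda^{-2}\le2/(\Lambda(\lambda+\Lambda))$ for $\lambda>\Lambda$. Lemma 3.2 therefore gives

$$\|(I-P)(p_j-\hat p_j)\|\le4(h_j/\Lambda)^{1/2}+O^*(\varepsilon).$$

The function $1/\psi$ has slope one and jumps only downward. Hence $\psi\le2/h_j$ within distance $h_j/2$ of $\tau_j$. On the rest of $[\tau_i,\tau_j]$ we use (3.5) and the Cauchy–Schwarz inequality:

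$$\frac L4\le\int_{\tau_i}^{\tau_j}\psi\le1+\Big(\frac{2\Lambda\Gamma_{ij}}{h_j}\Big)^{1/2}.$$

Thus $h_j/\Lambda=O(\Gamma_{ij}/L^2)$. Q.E.D.

*Proof of Theorem 3.1.* Lemma 3.4 with $i=0$ gives $\|p_j-\hat p_j\|=O(\nu_j/L)$, and hence (3.2).

For (3.1) let $i\ge1$ and choose $\Lambda$ so that $y(\tau_i)=\varepsilon^{-1/4}$. Let $l$ be the first index in $(i,j]$ with $y(\tau_l)>\varepsilon^{-1/2}$, or let $l=j$ if there is none. Put $H=\tau_l-\tau_i$.

We compare $\|p_l\|^2-\|p_i\|^2=(p_l-p_i,p_l+p_i)$ with the same expression for $\hat p$, which equals $\Gamma_{il}$. By (3.3), the contributions from the range of $P$ agree up to $O^*(\varepsilon^{1/2})$. By Lemma 3.3 and (3.2), each of the other two contributions is $O(\nu_j(H/\Lambda)^{1/2})$. Hence

$$\|p_l\|^2-\|p_i\|^2\ge\Gamma_{il}-O\big(\nu_j(H/\Lambda)^{1/2}\big)-O^*(\varepsilon^{1/2}). \tag{3.6}$$

Split $[0,\tau_i]$ according as $\tau_l-\tau\le HL^2$ or not. On the first part use (3.5) for the pair $(i,l)$, whose weight is at least $H(\tau_l-\tau)$. On the second use (3.5) for the pair $(0,l)$. The Cauchy–Schwarz inequality gives

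$$\frac L4=\int_0^{\tau_i}\psi\le\Big(\frac{2\Lambda\Gamma_{il}\log L}{H}\Big)^{1/2}+\Big(\frac{\Lambda\nu_l^2}{HL^2}\Big)^{1/2}.$$

Therefore $(H/\Lambda)^{1/2}=O\big((\Gamma_{ij}\log L)^{1/2}/L+\nu_j/L^2\big)$.

If $l<j$, then Lemma 3.4 applies to both $(i,l)$ and $(i,j)$, so

$$\|p_j\|^2-\|p_l\|^2\ge\Gamma_{lj}-O(\nu_j\Gamma_{ij}^{1/2}/L)-O^*(\varepsilon^{1/2}).$$

Adding this to (3.6), we have in either case

$$\|p_j\|^2-\|p_i\|^2\ge\Gamma_{ij}-O\Big(\frac{\nu_j(\Gamma_{ij}\log L)^{1/2}}L+\frac{\nu_j^2}{L^2}\Big).$$

Minimizing over $\Gamma_{ij}\ge0$ and using (3.2) gives (3.1). Q.E.D.

So, as long as A.1–A.3 hold, iterates that have left the trust region can return only to a layer of relative thickness $O(L^{-2}\log L)$.

The proof also bounds the error in a boundary step. Suppose a code returns $p=(1-t)p_j+tp_{j+1}$, where $j<k$ and $t\in[0,1]$ is chosen from (2.1), so that $\|(1-t)\hat p_j+t\hat p_{j+1}\|=\Delta$. Since $(\hat p_j,\hat p_{j+1})\ge0$, we have $(1-t)\nu_j+t\nu_{j+1}\le\sqrt2\,\Delta$. Hence $\|p\|=\Delta(1+O(1/L))$.

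## 4. The best constant

Let $\theta=1.19967\ldots$ be the positive root of $\theta\tanh\theta=1$, and put

$$\gamma=\frac1{2\sinh\theta},\qquad c_*=2\gamma^2=0.2196\ldots.$$

**Theorem 4.1.** *For every $\delta>0$ there are $\mu,\varepsilon_0>0$ such that A.1–A.3 and $\varepsilon\le\varepsilon_0$ imply*

$$\|p_j\|\le\Big(1+(c_*+\delta)\frac{\log L}{L^2}\Big)\|p_{j+1}\|,\qquad 0\le j<k.$$

The estimate (3.3) ignores the oscillation of the recurrence, and we first improve it. The function $\Phi$ in the following proof is an extremal Lyapunov function in the spirit of Barabanov [1].

**Lemma 4.2.** *Let $w>0$ be smooth and monotone on $[0,\tau_j]$, with $w^{\pm1}=O^*(1)$, and let $\lambda\ge0$. Let $\xi$ be continuous and piecewise linear, and let its slope $\xi'$ jump by $-\lambda m_l\xi(\tau_l)$ at each $\tau_l$. Then, moving forward in $[0,\tau_j]$, the vector $(\xi,\xi')$ grows in norm by a factor of at most*

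$$O^*(1)\exp\Big(\gamma\int_0^{\tau_j}\frac{d\tau}w+\gamma\lambda\sum_{l\le j}m_lw(\tau_l)\Big).$$

*Proof.* Put $I_0=[-e^{-\theta},e^\theta]$ and

$$\Phi(\xi,\eta)=\begin{cases}|\eta|\,e^{\gamma\xi/\eta}&\text{if }\xi/\eta\in I_0,\\ |\xi|\,e^{-\gamma\eta/\xi}&\text{if }-\eta/\xi\in I_0.\end{cases}$$

The two sectors cover the punctured plane. The formulas agree on the common boundary because $2\gamma\cosh\theta=\theta$. So $\Phi$ is continuous and comparable to the Euclidean norm.

Consider the flows $(\dot\xi,\dot\eta)=(\eta,0)$ and $(\dot\xi,\dot\eta)=(0,-\xi)$. In the first sector, $\log\Phi$ grows along them at the rates $\gamma$ and $\gamma t^2-t$, where $t=\xi/\eta$. The endpoints of $I_0$ are the roots of $\gamma t^2-t=\gamma$, so both rates are at most $\gamma$. The map $(\xi,\eta)\mapsto(-\eta,\xi)$ interchanges the sectors and the flows, so the same is true in the second sector.

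Now take $\eta=w\xi'$. An increment $d\tau$ runs the first flow for time $d\tau/w$. The jump at $\tau_l$ runs the second for time $\lambda m_lw(\tau_l)$. The variation of $w$ adds at most a constant times $\int|d\log w|=O(\log\sigma)$ to $\log\Phi$. Q.E.D.

*Proof of Theorem 4.1.* It suffices to prove the bound with $O(\delta)$ in place of $\delta$, for small $\delta$ and $j\ge1$. Put

$$H=\ell_j,\qquad \nu=\nu_{j+1},\qquad \Gamma=\Gamma_{j,j+1},\qquad \Gamma^*=\Gamma+4\nu^2/L^2,\qquad x(\tau)=\tau_j+H/2-\tau.$$

By (2.5), $\sum_{l\le j}m_lx(\tau_l)=\Gamma/(2H)$ and $\sum_{l\le j}m_lx(\tau_l)^2\le\nu^2$. Take

$$w=\kappa\Big(x+\frac{2x^2}{HL^2}\Big),\qquad \kappa=\frac{2\gamma\log(1+L^2)}{(1-\delta)L}.$$

Then $\int d\tau/w\le\kappa^{-1}\log(1+L^2)$ and $\sum m_lw(\tau_l)\le\kappa\Gamma^*/(2H)$. The exponent in Lemma 4.2 is therefore at most $(1-\delta)L$ for $\lambda\le\Lambda_1$, where

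$$\frac H{\Lambda_1}=\zeta\Gamma^*,\qquad \zeta=\frac{2\gamma^2\log(1+L^2)}{(1-\delta)^2L^2}. \tag{4.1}$$

On an eigenspace of $A$ with eigenvalue $\lambda$, the difference $r_l-\hat r_l$ satisfies the recurrence of Lemma 4.2, with the local errors of Lemmas 2.1 and 2.2 added at the nodes. Thus $P_{\Lambda_1}(r_l-\hat r_l)=O^*(\varepsilon^\delta)$ for $l\le j$.

Define $\Lambda_2$ by $y_{\Lambda_2}(\tau_j)=\varepsilon^{-1/2}$ and let $\Lambda=\max(\Lambda_1,\Lambda_2)$. In view of (3.3), $P_\Lambda(p_l-\hat p_l)=O^*(\varepsilon^\delta)$ for $l\le j+1$.

Put $v=p_{j+1}-p_j$ and $s=p_{j+1}+p_j$, and define $\hat v,\hat s$ likewise. Let $F=\min(A/\Lambda,1)$, in the sense of functional calculus. Since $I-F=(I-F)P_\Lambda$,

$$(v,s)=\Gamma+(Fv,s)-(F\hat v,\hat s)+O^*(\varepsilon^\delta). \tag{4.2}$$

We have $F^2\le A/\Lambda$ and $(v,Av)\approx H$. By (3.2), therefore,

$$|(Fv,s)|\le(2+\delta)\nu(H/\Lambda)^{1/2}. \tag{4.3}$$

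We next show that $(F\hat v,\hat s)$ is much smaller than this. Let $\Lambda'\ge\Lambda$ and $R=(A+\Lambda'I)^{-1}$, and put $\hat a_l=(\hat r_l,R\hat r_l)$. Since $(A\hat v,\hat s)\approx H$ and $\Lambda'R=I-RA$,

$$\Lambda'(RA\hat v,\hat s)\approx H+\hat a_j-\hat a_{j+1}-2(\hat r_j-\hat r_{j+1},R\hat r_0).$$

For $i\le l$, orthogonality shows that the numbers $Y_i=(\hat r_i,R\hat r_l)$ satisfy

$$Y_i\approx Y_0+\Lambda'\sum_{t<i}(\tau_i-\tau_t)m_tY_t.$$

Hence $Y_0\approx\hat a_l/y_{\Lambda'}(\tau_l)$, which is $O^*(\varepsilon^{1/2})$ for $l=j,j+1$. Lemma 3.2 now gives

$$|(RA\hat v,\hat s)|\le5H/\Lambda. \tag{4.4}$$

The functions $(t+1)/(t+z)$, $z\ge1$, span a dense subspace of $C[0,\infty]$. Indeed, a measure annihilating them has no mass at $\infty$, as one sees by letting $z\to\infty$, and then it vanishes by the uniqueness of the Stieltjes transform. Approximating $\min(t,1)(t+1)/t$, we obtain finitely many numbers $C_i$ and $z_i\ge1$, depending only on $\delta$, with

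$$\Big|\min(t,1)-\sum_iC_i\frac t{t+z_i}\Big|\le\frac{\delta t}{t+1}\le\delta\sqrt t\qquad(t\ge0).$$

Apply (4.4) with $\Lambda'=z_i\Lambda$. For a constant $C_\delta$ depending only on $\delta$,

$$|(F\hat v,\hat s)|\le3\delta\nu(H/\Lambda)^{1/2}+C_\delta H/\Lambda.$$

Choose $\mu$ so small that the error in (4.2) is at most $\varepsilon^{\delta/2}$. Then (4.1)–(4.3) give, for small $\varepsilon$,

$$(v,s)\ge(1-C_\delta\zeta)\Gamma^*-(2+4\delta)\nu(\zeta\Gamma^*)^{1/2}-5\nu^2/L^2\ge-(1+O(\delta))\zeta\nu^2.$$

Here $(v,s)=\|p_{j+1}\|^2-\|p_j\|^2$ and $\zeta=(2c_*+O(\delta))L^{-2}\log L$. Using (3.2) and taking square roots, we obtain the result. Q.E.D.

The constant cannot be lowered.

**Theorem 4.3.** *As $\varepsilon\to0$, there are positive definite matrices of order $O(L)$ and condition number $L^{O(1)}$, and runs satisfying A.2 and the bounds of A.3 with $\sigma=L^{O(1)}$, for which*

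$$\|p_{k-1}\|=\Big(1+(c_*+o(1))\frac{\log L}{L^2}\Big)\|p_k\|.$$

*Proof.* We prescribe $\ell_i,m_i$ for $0\le i\le r$ and take $k=r+1$. Let $B=T$ be the matrix (2.3), with $\rho_i=m_i^{-1/2}$. Exact CG started from $m_0^{-1/2}e_0$ then has step lengths $\ell_im_i$, residuals $\hat r_i=m_i^{-1/2}e_i$ and $\hat r_k=0$. In this proof hats denote that run, and $\nu_i=\|\hat p_i\|$.

Put $r=\lceil(L+c_1\log L)/(2\theta)\rceil$, with $c_1$ fixed below, and

$$\Gamma_0=\frac{L^2}{2c_*\log L},\qquad \ell_0=\Gamma_0^2,\qquad \ell_r=1.$$

Let the distances $X_i=\tau_r-\tau_i$ decrease geometrically from $X_1=L^2/\log L$ to $X_{r-1}=\log L$. Their ratio $q>1$ satisfies $\log q\sim2(\log L)/r$. For $0<i<r$ put

$$m_i=b/\min(\ell_{i-1},\ell_i),\qquad b=4\cosh^2\theta.$$

By (2.3), the block $T'$ of $T$ with indices $1,\dots,r-1$ has its spectrum in $[0,4/b]$. Put $Y=(I-T')^{-1}$. The Chebyshev expansion of $1/(1-t)$ on this interval gives, as in [4],

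$$|Y_{il}|=O(e^{-2\theta|i-l|}).$$

Choose the two remaining masses so that

$$T_{00}+T_{01}^2Y_{11}=1,\qquad T_{rr}+T_{r,r-1}^2Y_{r-1,r-1}=1.$$

These equations give $m_0\sim1/\ell_0$ and $m_r\sim1$, and both $T_{01}$ and $T_{r,r-1}$ are $o(1)$. Let $f_1,f_2$ be the unit vectors in the directions

$$(1,\;T_{10}Ye_1,\;0),\qquad (0,\;T_{r-1,r}Ye_{r-1},\;1).$$

Then $f_1=e_0+o(1)$ and $f_2=e_r+o(1)$.

Call a quantity *negligible* if it is at most $L^{O(1)}e^{-2\theta r}$, with an exponent independent of $c_1$. The vectors $Tf_1-f_1$ and $Tf_2-f_2$ are negligible. So are the products $(f_1,e_i)(f_2,e_l)$ with $|i-l|\le1$, and hence so is $(f_1,f_2)$. Put

$$J=I-(f_1+f_2)f_2^T.$$

Up to negligible terms, $TJ=JT$ and $J^TJ=I-f_1f_2^T-f_2f_1^T$.

Define the perturbed run by $p_i=J\hat p_i$, $r_i=J\hat r_i$, $d_i=J\hat d_i$ and $\alpha_i=\ell_im_i$. Note that $J\hat r_0=\hat r_0$. The difference $\|r_i\|^2-\|\hat r_i\|^2$ is negligible. So is $(d_i,Td_i)-(\hat d_i,T\hat d_i)$: for $f=f_1,f_2$ we may replace $(f,\hat d_i)$ by $(f,T\hat d_i)$, and $T\hat d_i$ is supported on the indices $i,i+1$. Thus all errors in A.2 are negligible. The numbers $\ell_i^{\pm1}$ and $m_i^{\pm1}$ are $L^{O(1)}$, so A.2 holds when $c_1$ is large. The assertions on $\sigma$ and the condition number follow for the same reason.

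Up to negligible terms, $(f,\hat p_i)=(f,\hat r_0-\hat r_i)$ for $f=f_1,f_2$. Hence $(f_2,\hat p_k)$ is negligible, while $(f_1,\hat p_r)\sim\Gamma_0$ and $(f_2,\hat p_r)\sim-1$. It follows that

$$\|p_k\|^2=\nu_k^2+o(1),\qquad \|p_r\|^2=\nu_r^2+(2+o(1))\Gamma_0.$$

For $0<i<r$ we have $m_iX_i\sim b/\log q$, uniformly. Therefore

$$\nu_k^2-\nu_r^2=\sum_{i\le r}m_i(2X_i+1)\sim\frac{br^2}{\log L}\sim\frac{L^2\sinh^2\theta}{\log L}=\Gamma_0,$$

$$\nu_r^2=m_0X_0^2+O(X_1/\log^2q)\sim\Gamma_0^2.$$

Thus $\|p_r\|^2/\|p_k\|^2=1+(1+o(1))/\Gamma_0$. Q.E.D.

In this example $p_k$ is the Newton step up to a negligible error. For a suitable $\Delta$, the method therefore stops on the boundary although the unconstrained minimizer is strictly inside. We have not determined the best constant in (3.1) for iterates that are not consecutive.

## 5. Rounding to nearest

The errors in Theorem 4.3 were chosen by us. We now show that actual rounding produces the same orders. We use binary arithmetic with $N$ significant bits, $u=2^{-N}$, rounding to nearest, no fused operations and no underflow or overflow. Sums are accumulated from left to right. The examples are close to Jacobi matrices, on which the Lanczos process is known to compute exactly [12]. The result is asymptotic in $N$, and we do not claim that these examples are effective for $N=53$.

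**Theorem 5.1.** *There is $c>0$ such that, for all large $N$, each of the following occurs for some floating point data $B,g$, with $B$ positive definite, of order at most $N$ and of condition number $N^{O(1)}$:*

$$\text{(i)}\quad\|p_j\|\ge\Big(1+c\,\frac{\log N}{N^2}\Big)\|p_{j+1}\|\ \text{ for some }j<k;\qquad\text{(ii)}\quad\big|\,\|p_k\|-\nu_k\big|\ge\frac cN\,\nu_k.$$

*Both runs satisfy the bounds of A.3 with $\sigma=N^{O(1)}$.*

*Proof.* Let $\lambda\ge64$ be a large fixed power of two. Constants in $O(\cdot)$ are independent of $\lambda$, and $N$ is large in terms of $\lambda$. Let $G\in[N,N^2]$ be a power of two. Choose an integer $t$ so that $M=\lambda2^{N+1-2t}$ lies in $[N^{10},4N^{10})$. Put $b_1=1+2^{-t}$ and $b_2=1$. The numbers $b_j\in\{\frac12,2\}$ for $j\ge3$, and the index $k$, are chosen below.

For $x=(x_a,x_b,x_1,\dots,x_k)$ and $x_{k+1}=0$, define

$$(x,Bx)=M(x_a-x_b)^2+\lambda\Big(x_a-\frac{x_1}{2G}\Big)^2+\lambda\Big(x_b-\frac{x_1}{2G}\Big)^2+\sum_{j=1}^k(x_j-b_jx_{j+1})^2.$$

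Take $g=-(G,G,0,\dots,0)$. All entries of $B$ are representable.

Every computed vector has $x_a=x_b$. On this subspace we use the unit vector $e_0=(e_a+e_b)/\sqrt2$ and put $b_0=1/(\sqrt2G)$. There

$$B=Z^T\operatorname{diag}(\lambda,1,\dots,1)Z,\qquad (Zx)_j=x_j-b_jx_{j+1}.$$

Let $s_0=\sqrt2G$ and $s_{j+1}=b_js_j$. In exact arithmetic $r_j=Zd_j=s_je_j$, and $\alpha_j=1$ for $j\ge1$.

*The first error.* Direct substitution shows that the residuals, directions and step lengths are computed exactly up to

$$d_2=\Big(\frac{b_1^2}{2G},\ \frac{b_1^2}{2G},\ b_1^2,\ b_1,\ 0,\dots\Big).$$

In $[M,2M)$ the floating point numbers have spacing $2Mu$. The product $(M+\lambda)b_1^2$ exceeds one of them by $\lambda2^{-2t}=Mu/2$, and this amount is lost. So components $a$ and $b$ of $Bd_2$ are computed as $-Mu/(4G)$ instead of zero. This changes the curvature by $O(Mu/G^2)$, and the other errors of this step are $O(\lambda u)$. Hence, for $j=3$,

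$$
\begin{gathered}
r_j=s_j(e_j+z_je_0+\xi_j),\qquad Zd_j=s_j(e_j+z_je_0+\eta_j),\qquad \xi_j\perp e_0,\\
\|\xi_j\|+\|\eta_j\|\le|z_j|/4,\qquad |z_j|\ge Mus_j/(4G),
\end{gathered}
\tag{5.1}
$$

where $z_3\sim\sqrt2Mu/(4G)$.

*Growth of the error.* Suppose that (5.1) holds for some $j<N$, that $|z_j|\le\lambda^{-2}$, and that $s_1,\dots,s_{j+1}\in[1/N,N]$. We claim that (5.1) holds for $j+1$, with

$$\alpha_j=1+O(z_j),\qquad \lambda/4\le-z_{j+1}/z_j\le4\lambda. \tag{5.2}$$

We first bound the new rounding errors. The nonzero entries of $Z^{-1}$ are the ratios $s_l/s_i$, $i\le l$. Thus $\|d_j\|=O(N^3s_j)$, and component $a$ of $d_j$ is $s_j\,O(s_j/G+N^3|z_j|)$. By the last inequality of (5.1), the terms involving $M$ cause an error $O(s_jz_j)$ in $Bd_j$ and an error $O(s_j^2z_j)$ in the curvature. All other errors, relative to $s_j$ for vectors and to their own size for scalars, are $O(\lambda N^6u)$. This is also $O(z_j)$, since $|z_j|\ge N^7u/4$.

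Now (5.1) and $\lambda z_j^2\le|z_j|$ give $\alpha_j=1+O(z_j)$. Since $\lambda b_0=o(1)$,

$$r_{j+1}/s_j=b_je_{j+1}-\lambda\big(z_j+(\eta_j,e_0)\big)e_0+O(z_j).$$

For large $\lambda$ this proves (5.2), and it gives $\xi_{j+1}=O(z_j)$. As $z_{j+1}^2\le16|z_j|$, we have $\beta_j=b_j^2(1+O(z_j))$. Using $Ze_{j+1}=e_{j+1}-b_je_j$ and $Ze_0=e_0$, we obtain $\eta_{j+1}=O(z_j)$. Since $|z_{j+1}|\ge\lambda|z_j|/4$, the claim follows for large $\lambda$.

*Choice of the matrix.* The computed $r_j$ and $d_j$ vanish beyond index $j$ and do not depend on $b_j,b_{j+1},\dots$. We may therefore choose $b_j$ after $z_j$ is known. For the two parts of the theorem, put

$$
\begin{aligned}
\text{(i)}\quad&F_j=N^{-1/2}|z_j|^{-\vartheta},&&\vartheta=(\log_2N)/(2N),\\
\text{(ii)}\quad&F_j=\max(1,N^{1/2}|z_j|^{\vartheta}),&&\vartheta=1/\log_2(4\lambda).
\end{aligned}
$$

Take $b_j=2$ if $s_j<F_j$, and $b_j=\frac12$ otherwise. In both cases $F_3\sim1$ and $\frac12\le F_{j+1}/F_j\le2$. By induction, $\frac14\le s_j/F_j\le4$, so the required bounds on $s_j$ hold.

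Let $k$ be the first index with $|z_k|>\lambda^{-2}$. By (5.2), $k\le N/2$. The assertions on the condition number and on $\sigma$ follow from $\|B\|=O(M)$ and $\|Z^{-1}\|=O(N^3)$.

*The norms.* Let $j\in\{k-2,k-1,k\}$. Put $w_i=(\tau_j-\tau_i)/\rho_i$ for $i<j$ and $w'=(w_1,\dots,w_{j-1})$, so that $\nu_j^2=w_0^2+\|w'\|^2$. As in (2.2),

$$p_j=\sum_{i<j}w_ir_i/\rho_i+O(N^{O(1)}u).$$

Here $r_i/\rho_i=e_i$ for $i\le2$. For larger $i$, the difference $r_i/\rho_i-e_i$ has norm at most $2|z_i|$, and its $e_0$-component is $z_i(1+O(z_i))$. Also $w_{j-1}=s_{j-1}(1+O(z_{j-1}))$ and $w_i=O(8^{j-i}s_{j-1})$ for $i\ge1$.

By (5.2) the last term dominates, and $x=p_j-\sum w_ie_i$ satisfies

$$(x,e_0)=s_{j-1}z_{j-1}(1+O(1/\lambda)),\qquad \|x\|\le3s_{j-1}|z_{j-1}|\le\|w'\|.$$

In both cases $\sum_{1\le i<k}\ell_i=O(N)$, so $w_0\sim\sqrt2G/\lambda$. Suppose that $w_0\ge10\|w'\|$. Expanding the square, we find that $\|p_j\|^2-\nu_j^2$ has the sign of $z_{j-1}$, and that

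$$\big|\,\|p_j\|^2-\nu_j^2\big|\ge w_0s_{j-1}|z_{j-1}|\ge c'Gs_k, \tag{5.3}$$

where $c'>0$ depends only on $\lambda$. Moreover, $\nu_j$ has order $G$.

In case (i), $s_k$ has order $N^{-1/2}$ and $F_{i+1}\le2^{-\vartheta}F_i$. Hence $\tau_k-\tau_i=O(s_i^2/\vartheta)$ for $i\ge1$, and $\|w'\|^2=O(\vartheta^{-3})$. For $j=k-2,k-1$,

$$\nu_{j+1}^2-\nu_j^2\le2\ell_j\sum_{i\le j}m_i(\tau_{j+1}-\tau_i)=O(1/\vartheta).$$

Take $G$ within a factor two of $c_2N^{1/2}/\vartheta$, with $c_2$ a large constant. Then $\|w'\|=o(G)$. By (5.2), one of these two values of $j$ has $z_{j-1}>0>z_j$. For that value, (5.3) gives $\|p_j\|^2-\|p_{j+1}\|^2\ge1/\vartheta$. Dividing by $\nu_{j+1}^2$, which has order $N/\vartheta^2$, proves (i).

In case (ii), $s_k$ has order $N^{1/2}$. The numbers $N^{1/2}|z_i|^\vartheta$ grow by a factor of at least $\sqrt2$ in each step, which gives the bound $\sum\ell_i=O(N)$ used above. Hence $\|w'\|^2=O(N^3)$. Take $G$ within a factor two of $c_2N^{3/2}$, with $c_2$ so large that $w_0\ge10\|w'\|$. Dividing (5.3) for $j=k$ by $\nu_k^2$ proves (ii). Q.E.D.

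For these matrices A.2 holds with $L\sim N\log2$. Thus neither order in Theorem 3.1 can be improved for rounding to nearest.
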